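\documentclass[11pt,twoside]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath}
\usepackage{geometry}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand*{\QED}{\hfill\ensuremath{\blacksquare}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}\par\nopagebreak\noindent\ignorespaces}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\par\nopagebreak\noindent\ignorespaces}

\begin{document}

\title{Why is the Kaplan-Meier estimate at an event-driven interim analysis
asymptotically normal?\\ A short proof and a corrected variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many survival trials hold their interim analysis when a given fraction of the
patients has had an event. Jonker and Teerenstra (2023) gave a normal limit for
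the Kaplan-Meier and Breslow estimates near the end of the curves seen at that
analysis. The difficulty is that the data determine both the date of censoring
and the point at which the curve is read. We give a short proof that needs no
weak convergence of processes and no functional delta method. If events and risk
sets are counted up to two separate dates, the Nelson-Aalen estimate is monotone
in each date. The random date can then be rounded to a finite grid, where
second moments and the ordinary central limit theorem suffice. For a single arm
we obtain exactly the limit stated by Jonker and Teerenstra. For two arms their
variance is incorrect, as an example confirms. We prove the theorem with the
correct variance, which is never larger than theirs.
\end{abstract}

\section{Introduction}
Consider a trial that recruits patients over time into two arms, $A$ and $B$,
and follows each patient until an event occurs. The protocol schedules an interim
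analysis for the first date at which a fraction $p$ of all patients has had the
event. How far will the Kaplan-Meier curves have dropped by then? Jonker and
Teerenstra (2023), cited below as JT, raised this question in order to judge the
maturity of interim data while the trial is still being designed. Their main
theorem says that the height of a curve, read a fixed time $\delta$ before the
longest possible follow-up, is asymptotically normal with an explicit variance.

The derivation in JT is the only one of this result that we know. It first treats
a trial with a fixed closing date, using Donsker's theorem, Hadamard
differentiability of the hazard and quantile maps, the functional delta method
and integrals with respect to the limiting Gaussian processes. It then passes to
the random date by placing the distribution function of the estimator between
those for two fixed dates. That comparison is argued from the ordering of the
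asymptotic variances at fixed dates, which does not by itself cover a date chosen
from the same data.

Random analysis dates can also be approached through functional limit theorems
in calendar time. Such theorems were developed for rank statistics and the Cox
model by Sellke and Siegmund (1983), Slud (1984), Gu and Lai (1991) and Bilias et
al.\ (1997), the last using empirical process theory in two time parameters.
R\"uhl et al.\ (2023) study event-driven trials with staggered entry from the
viewpoint of independent censoring for counting processes. None of these results
is used here.

Our proof starts from the observation that postponing the analysis has two
opposite effects on the Nelson-Aalen estimate. It adds events, which raises the
estimate, and it enlarges the risk sets, which lowers it. Giving each effect its
own date yields upper and lower bounds that hold for every sample and involve
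only non-random dates. The remaining tools are Chebyshev's inequality, the
bivariate central limit theorem and the textbook formula for the variance of a
counting process integral.

Several ingredients are classical. The martingale decomposition of the hazard
estimator is due to Aalen (1978), and our treatment of the sample quantile
follows Ghosh (1971). The comparison of the Kaplan-Meier estimator with the
exponential of the hazard estimator goes back to Breslow and Crowley (1974).
Confining a random time to a small window is the idea of Anscombe (1952).
Combining monotonicity with a finite grid is familiar from the Glivenko-Cantelli
theorem and, on the scale $n^{-1/2}$, from Jure\v{c}kov\'a (1969). What we add is
the separation of the two dates, which makes these devices apply.

The computation also shows that the two-arm theorem is false with the variance
printed in JT. Two coefficients have to be changed, and we prove the theorem with
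these changes. The single-arm theorem needs no change.

Section 2 fixes the model and the conditions, and Section 3 states the limit
theorems. Section 4 compares our variance with that of JT, and Section 5 gives
the consequence for trial planning. Section 6 is a brief discussion. The complete
proof is in the appendices.

\section{Notation and specific aim}
\subsubsection*{Notation}
The model is that of JT. Arms $A$ and $B$ contain $n$ and $m$ patients. Patients
are independent, and identically distributed within an arm. A patient in arm $A$
enters at calendar time $E_A\ge0$, with distribution function $G_{Acc}$, and has
the event after a follow-up time $T_A$ that is independent of $E_A$. The time
$T_A$ has distribution function $F_A$ and a density $f_A$ that is continuous on
$(0,\infty)$. We write $S_A=1-F_A$, $\lambda_A=f_A/S_A$ and
$\Lambda_A=-\log S_A$. Arm $B$ is described in the same way. Minima and maxima
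are denoted by $\wedge$ and $\vee$, and convergence in distribution by $\leadsto$.

In calendar time the events have distribution functions
$K_A(c)=\rP(E_A+T_A\le c)$ and $K_B(c)=\rP(E_B+T_B\le c)$. We regard $m$ as a
function of $n$, assume that $n/(n+m)\to q_A$, and put $q_B=1-q_A$ and
\[
K=q_AK_A+q_BK_B,\qquad K_n=\frac{nK_A+mK_B}{n+m}.
\]
Let $\mathbb K_n$ be the empirical distribution function of all $n+m$ calendar
event times, so that $\E\,\mathbb K_n=K_n$. For $0<p<1$, the date of the interim
analysis and its population counterpart are
\[
\hat t_{p,n+m}=\inf\{c:\mathbb K_n(c)\ge p\},\qquad t_p=\inf\{c:K(c)\ge p\}.
\]
Set $p_A=K_A(t_p)$ and $p_B=K_B(t_p)$. Then $p=q_Ap_A+q_Bp_B$.

An analysis at date $c$ censors all follow-up at that date. The fraction of arm
$A$ that it finds at risk at follow-up time $s$ is
\[
Y_c(s)=\frac1n\sum_{i=1}^n 1\{T_{A,i}\ge s,\ E_{A,i}+s\le c\}.
\]
Patients who have not yet entered contribute zero. For $c=\hat t_{p,n+m}$, the
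Breslow and Kaplan-Meier estimators are
\begin{equation}\label{est}
\hat S_{A,n}(s)=\prod_i e^{-z_i},\qquad \tilde S_{A,n}(s)=\prod_i(1-z_i),\qquad
z_i=\frac{1}{nY_c(T_{A,i})},
\end{equation}
where $i$ runs over the patients with $T_{A,i}\le s$ and $E_{A,i}+T_{A,i}\le c$.
The sum of the same $z_i$ is the Nelson-Aalen estimator. Tied event times have
probability zero.

\subsubsection*{Specific aim}
Fix $0<\delta<t_p$, and let $\hat t^\delta_{p,n+m}=\hat t_{p,n+m}-\delta$ and
$t_p^\delta=t_p-\delta$. We seek the limit law of the two estimators at
$s=\hat t^\delta_{p,n+m}$. JT leave the regularity conditions out of the statement
of their theorem. We list the ones we need.
\begin{itemize}
\item[(C1)] $K_A$ and $K_B$ are differentiable at $t_p$, and $h=K'(t_p)>0$.
\item[(C2)] $S_A(t_p^\delta)\,\rP(E_A<\delta)>0$.
\item[(C3)] $\sqrt n\,(K_n(t_p)-p)=\sqrt n\,\big(n/(n+m)-q_A\big)(p_A-p_B)\to0$.
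\end{itemize}
All three are present in the argument of JT. Condition (C1) provides the density
by which their variance formula divides. Condition (C2) is their requirement that
a positive fraction of the patients be followed beyond $t_p^\delta$. Condition
(C3) is automatic when $n/(n+m)=q_A$, as is taken in their Appendix B. It cannot
be omitted if the estimators are centred at $S_A(t_p^\delta)$; Remark 1 in
Appendix B shows this and treats allocations that violate it. The accrual
distribution may have atoms, and $f_A$ may be unbounded near zero.

\section{Asymptotic results}
We state the two-arm result first. The quantities $y_A$, $r_A$ and $\gamma_A$ are
defined directly after it.

\head{Theorem 1: Two-arm trial}
Assume (C1)--(C3). As $n,m\to\infty$,
\begin{align*}
\sqrt n\big(\hat S_{A,n}(\hat t^\delta_{p,n+m})-S_A(t_p^\delta)\big)
&\leadsto\mathcal N(0,\sigma^2_{A,\delta}),\\
\sqrt n\big(\tilde S_{A,n}(\hat t^\delta_{p,n+m})-S_A(t_p^\delta)\big)
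&\leadsto\mathcal N(0,\sigma^2_{A,\delta}),
\end{align*}
where
\begin{equation}\label{var}
\begin{split}
\sigma^2_{A,\delta}={}&S_A(t_p^\delta)^2\int_0^{t_p^\delta}\frac{\rd\Lambda_A(s)}{y_A(s)}
+q_Ar_A^2\big(q_Ap_A(1-p_A)+q_Bp_B(1-p_B)\big)\\
&-2q_AS_A(t_p^\delta)\,r_A\gamma_A .
\end{split}
\end{equation}

\bigskip
Here $y_A(s)=S_A(s)G_{Acc}(t_p-s)$ is the probability of being at risk at
follow-up time $s$ in an analysis at date $t_p$, and
\[
r_A=\frac{f_A(t_p^\delta)}{h},\qquad
\gamma_A=\int_0^{t_p^\delta}\frac{\rP(E_A+s\le t_p<E_A+T_A)}{y_A(s)}\,\rd\Lambda_A(s).
\]
Exchanging the labels gives the result for arm $B$. The proof, in Appendices A
and B, also covers $m=0$. In that case $q_A=1$, $p_A=p$ and (C3) holds, and we
omit the label of the arm.

\head{Theorem 2: Single-arm trial}
Assume (C1) and (C2). As $n\to\infty$, both
$\sqrt n(\hat S_n(\hat t^\delta_{p,n})-S(t_p^\delta))$ and
$\sqrt n(\tilde S_n(\hat t^\delta_{p,n})-S(t_p^\delta))$ converge in distribution
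to $\mathcal N(0,\sigma_\delta^2)$, where
\[
\sigma^2_\delta=S(t_p^\delta)^2\int_0^{t_p^\delta}\frac{\rd\Lambda(s)}{y(s)}
+r^2p(1-p)-2S(t_p^\delta)\,r\gamma .
\]

\bigskip
In both theorems the first term is the variance for an analysis at the fixed date
$t_p$. The second reflects the random point at which the curve is read. The third
arises because an excess of events lowers the curve but also brings the analysis
forward. The randomness of the censoring date contributes nothing further; this
is the content of the lemma in Appendix A.

\section{Comparison of the two variance formulas}
\subsection*{The formula of Jonker and Teerenstra}
JT work with $C_A=t_p-E_A$ and with the functions
$H(s)=\rP(T_A\wedge C_A\le s)$ and $H^{uc}(s)=\rP(T_A\le s,\,T_A\le C_A)$, from
which we have dropped the subscripts. Their $H^{uc,\star}_{A,t_p}(t_p)$ and
$h^{uc,\star}_{mix,t_p}(t_p)$ are our $p_A$ and $h$. The last term of their
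variance contains the factor
\[
(1-p_A)\Lambda_A(t_p^\delta)+\int_0^{t_p^\delta}\frac{H^{uc}-p_AH}{1-H}\,\rd\Lambda_A
=\int_0^{t_p^\delta}\frac{(1-H)-(p_A-H^{uc})}{1-H}\,\rd\Lambda_A .
\]
The numerator on the right is $\rP(s<C_A<T_A)$. For all but countably many $s$ it
equals $\rP(E_A+s\le t_p<E_A+T_A)$, and $1-H(s)$ equals $y_A(s)$. The factor is
therefore $\gamma_A$, and the variance in Theorem 1 of JT reads
\[
\sigma^2_{JT}=S_A(t_p^\delta)^2\int_0^{t_p^\delta}\frac{\rd\Lambda_A}{y_A}
+q_Ar_A^2\,p(1-p)-2q_A^{3/2}S_A(t_p^\delta)\,r_A\gamma_A .
\]
Subtracting (\ref{var}) gives
\begin{equation}\label{diff}
\sigma^2_{JT}-\sigma^2_{A,\delta}
=q_A^2q_B(p_A-p_B)^2r_A^2+2q_A(1-\sqrt{q_A})\,S_A(t_p^\delta)\,r_A\gamma_A\;\ge\;0 .
\end{equation}
The difference vanishes for $q_A=1$, so our Theorem 2 is exactly Theorem 2 of JT.
It is strictly positive if $0<q_A<1$, $f_A(t_p^\delta)>0$ and $S_A(t_p)>0$, since
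the numerator in $\gamma_A$ is at least $\rP(E_A<\delta)S_A(t_p)$. This includes
exponential survival with uniform accrual.

The two terms in (\ref{diff}) have different origins. First, $p(1-p)$ is the
variance per patient of an event count sampled from the mixture $K$. With fixed
arm sizes that variance is smaller by $q_Aq_B(p_A-p_B)^2$. Second, the normalised
empirical process of arm $A$ enters the normalised pooled process with weight
$\sqrt{q_A}$, whereas the covariance calculation in JT uses the weight $q_A$.

\subsection*{An example}
The discrepancy can be confirmed without Theorem 1. Let $n=m$, let everybody
enter at time zero, and let the survival times in both arms be standard
exponential. Take $p=3/4$ and $\delta=\log2$. Then $t_p^\delta=\log 2$,
$S_A(t_p^\delta)=1/2$, $r_A=2$ and $\gamma_A=1/4$, so that
\[
\sigma^2_{A,\delta}=\tfrac38,\qquad \sigma^2_{JT}=\tfrac{5-\sqrt2}{8}\approx0.448 .
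\]
Let $N$ be the number of patients who survive beyond $\hat t^\delta_{p,2n}$, and
$N_A$ the number of them in arm $A$. The Kaplan-Meier estimate is $N_A/n$, and
\[
\sqrt n\Big(\frac{N_A}{n}-\frac12\Big)
=\sqrt n\Big(\frac{N}{2n}-\frac12\Big)+\frac{N_A-N/2}{\sqrt n}.
\]
The single-arm theorem, on which we agree with JT, applies to the $2n$ pooled
patients with $\sigma_\delta^2=1/2$. Thus the first term tends to
$\mathcal N(0,1/4)$. Given $N$, the count $N_A$ is hypergeometric by symmetry,
with mean $N/2$ and variance $N(2n-N)/(4(2n-1))$. Since $N/n\to1$ in probability,
the normal approximation to the hypergeometric law shows that the conditional law
of the second term tends to $\mathcal N(0,1/8)$. The sum has the limit
$\mathcal N(0,3/8)$, as (\ref{var}) predicts.

\section{In practice}
If $\sigma_{A,\delta}>0$, Theorem 1 shows that the interim estimate falls in the
prediction interval
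\[
S_A(t_p^\delta)\pm\Phi^{-1}(1-\alpha/2)\,\sigma_{A,\delta}/\sqrt n
\]
with probability tending to $1-\alpha$, where $\Phi$ is the standard normal
distribution function. The corrected variance needs the same design inputs as the
original one. By (\ref{diff}), intervals already computed with $\sigma_{JT}$ are
asymptotically conservative. In the example they are about $9\%$ too wide, and a
nominal $95\%$ interval has limiting coverage of about $96.8\%$.

\section{Summary and Discussion}
We have proved the limit theorem of JT for both estimators, in one and two arms,
and corrected its two-arm variance. The dependence between the analysis date and
the data is handled by the single inequality (\ref{sandwich}) below. As a result,
every limit in the proof concerns finitely many real random variables. The lemma
that carries this step asks only that the date lie within $O_P(n^{-1/2})$ of a
constant. The date need not be a stopping time, so the lemma is also available
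for other rules for scheduling the analysis.

\section*{Appendices: proof of the limit theorems}
Appendix A approximates the error of the Nelson-Aalen estimator at a random date
by a sum of independent variables. Appendix B finds the joint limit of this sum
and the interim date, which gives the theorems.

\subsection*{Notation}
We drop the label $A$ from $E,T,F,S,f,\lambda,\Lambda$ and $y$, and write
$G=G_{Acc}$, $t=t_p$ and $u=t-\delta$. Sums over $i$ run over arm $A$.

By (C2) we can fix $v>u$ such that
$\varepsilon=\frac12\rP(T>v,\,E<\delta)$ is positive. In particular
$\Lambda(v)<\infty$. Let $\Omega_n$ be the event that at least $\varepsilon n$
patients in arm $A$ have $T_i>v$ and $E_i<\delta$. The law of large numbers gives
$\rP(\Omega_n)\to1$. Counting only these patients, we see that
\begin{equation}\label{risk}
Y_c(s)\ge\varepsilon\quad\text{on $\Omega_n$, whenever } 0\le s\le c-\delta\le v .
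\end{equation}
Likewise $y\ge2\varepsilon$ on $[0,u]$.

We use one standard fact about counting processes (Fleming and Harrington, 1991,
Chapter 2; Andersen et al., 1993, Section II.4). Consider the filtration that at
time $s$ is generated by all the entry times $E_i$ and the indicators
$1\{T_i\le s'\}$, $s'\le s$. For this filtration the processes
$M_i(s)=1\{T_i\le s\}-\Lambda(s\wedge T_i)$, $0\le s\le v$, are orthogonal
martingales. If $\psi_1,\dots,\psi_n$ are bounded, adapted and left-continuous,
then $\sum_i\int_0^v\psi_i\,\rd M_i$ has mean zero and
\begin{equation}\label{iso}
\E\Big(\sum_i\int_0^v\psi_i\,\rd M_i\Big)^2
=\sum_i\int_0^v\E\big[\psi_i(s)^2\,1\{T_i\ge s\}\big]\,\rd\Lambda(s).
\end{equation}
We apply this only at non-random calendar dates. Finally, define
\[
\phi_i(s)=\frac{1\{s\le t-(E_i\vee\delta)\}}{y(s)\vee\varepsilon},\qquad
U_i=\int_0^v\phi_i\,\rd M_i,\qquad W_n=\frac1{\sqrt n}\sum_iU_i .
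\]
The $U_i$ are independent and identically distributed. By (\ref{iso}) they have
mean zero and variance $\int_0^u\rd\Lambda/y$.

\subsection*{Appendix A: The Nelson-Aalen estimator at a random date}

\head{\underline{Lemma}}
Assume (C1) and (C2). Let $\tau=\tau_n$ be any random dates with
$\sqrt n(\tau-t)=O_P(1)$. Let $\hat\Lambda^\tau$ be the Nelson-Aalen estimator
computed from the data available at date $\tau$ and evaluated at $\tau-\delta$.
Then
\[
\sqrt n\big(\hat\Lambda^\tau-\Lambda(\tau-\delta)\big)=W_n+o_P(1).
\]

\head{\underline{Proof}}
Count the events up to date $a$ and the risk sets up to date $b$:
\[
Q(a,b)=\frac1n\sum_i\phi_i^{a,b}(T_i),\qquad
\phi_i^{a,b}(s)=\frac{1\{s\le a-(E_i\vee\delta)\}}{Y_b(s)\vee\varepsilon}.
\]
The condition $T_i\le a-(E_i\vee\delta)$ says that $E_i+T_i\le a$ and
$T_i\le a-\delta$. Hence, by (\ref{risk}), $\hat\Lambda^\tau=Q(\tau,\tau)$ with
probability tending to one. The function $Q$ is nondecreasing in its first
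argument and nonincreasing in its second, so
\begin{equation}\label{sandwich}
Q(a,b)\le Q(\tau,\tau)\le Q(b,a)\qquad\text{whenever }a\le\tau\le b .
\end{equation}

\step{Two non-random dates}
Fix real numbers $x$ and $x'$, in either order, and let $a=t+x/\sqrt n$ and
$b=t+x'/\sqrt n$. Take $n$ so large that $0<a-\delta\le v$. By the definition of
$M_i$,
\begin{equation}\label{dec}
Q(a,b)-\Lambda(a-\delta)=\frac1n\sum_i\int_0^v\phi_i^{a,b}\,\rd M_i
+\int_0^{a-\delta}\Big(\frac{Y_a}{Y_b\vee\varepsilon}-1\Big)\rd\Lambda .
\end{equation}
For the first term, (\ref{iso}) and the symmetry between patients give
\[
\E\Big(\frac1{\sqrt n}\sum_i\int_0^v\phi_i^{a,b}\,\rd M_i-W_n\Big)^2
\le\int_0^v\E\big(\phi_1^{a,b}(s)-\phi_1(s)\big)^2\,\rd\Lambda(s)\;\to\;0 .
\]
To see the convergence, let $s\ne u$ be such that $G$ is continuous at $t-s$. This
excludes only countably many $s$. The variable $Y_b(s)$ has mean
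$S(s)G(b-s)\to y(s)$ and variance at most $1/n$, and the indicator in
$\phi_1^{a,b}(s)$ converges almost surely to that in $\phi_1(s)$. So
$\phi_1^{a,b}(s)\to\phi_1(s)$ in probability. Both are bounded by $1/\varepsilon$,
and dominated convergence applies.

On $\Omega_n$ we have $Y_a=Y_a\vee\varepsilon$ on $[0,a-\delta]$. The second term
in (\ref{dec}) is then at most $R_n/\varepsilon$ in absolute value, where
\[
R_n=\int_0^v|Y_a-Y_b|\,\rd\Lambda
=\frac1n\sum_i\int_0^v1\{T_i\ge s,\ a\wedge b<E_i+s\le a\vee b\}\,\rd\Lambda(s).
\]
This is an average of independent variables with values in $[0,\Lambda(v)]$.
Since $S\,\rd\Lambda=\rd F$,
\[
\E R_n\le\int_0^\infty|G(a-s)-G(b-s)|\,\rd F(s)=|K_A(a)-K_A(b)|,
\]
and $\var(\sqrt nR_n)\le\Lambda(v)\,\E R_n\to0$. Chebyshev's inequality and (C1)
yield $\sqrt nR_n\le K_A'(t)|x-x'|+o_P(1)$. Together, the two estimates show that
\begin{equation}\label{fixed}
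\big|\sqrt n\big(Q(a,b)-\Lambda(a-\delta)\big)-W_n\big|
\le\varepsilon^{-1}K_A'(t)\,|x-x'|+o_P(1).
\end{equation}

\step{Rounding the random date}
Put $Z_n=\sqrt n(Q(\tau,\tau)-\Lambda(\tau-\delta))-W_n$. Fix $\eta>0$ and a
positive integer $J$, and let $c_j=t+j\eta/\sqrt n$. If
$\sqrt n|\tau-t|\le J\eta$, then $c_j\le\tau\le c_{j+1}$ for some $j$ with
$-J\le j<J$, and (\ref{sandwich}) gives
\[
Q(c_j,c_{j+1})-\Lambda(c_{j+1}-\delta)\;\le\;Q(\tau,\tau)-\Lambda(\tau-\delta)
\;\le\;Q(c_{j+1},c_j)-\Lambda(c_j-\delta).
\]
For each $j$ we have
$\sqrt n(\Lambda(c_{j+1}-\delta)-\Lambda(c_j-\delta))\to\lambda(u)\eta$. Apply
(\ref{fixed}) to the $4J$ non-random pairs $(c_j,c_{j+1})$ and $(c_{j+1},c_j)$. A
maximum of $4J$ terms that are $o_P(1)$ is again $o_P(1)$. So on the event
$\{\sqrt n|\tau-t|\le J\eta\}$ we have $|Z_n|\le C\eta+o_P(1)$, where
$C=K_A'(t)/\varepsilon+\lambda(u)$ depends on neither $\eta$ nor $J$. Therefore
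\[
\limsup_n\rP\big(|Z_n|>(C+1)\eta\big)\le\limsup_n\rP\big(\sqrt n|\tau-t|>J\eta\big).
\]
The right side tends to zero as $J\to\infty$. As $\eta$ was arbitrary,
$Z_n=o_P(1)$. \QED

\subsection*{Appendix B: Proof of Theorems 1 and 2}
From now on $\tau=\hat t_{p,n+m}$. For Theorem 2, omit all terms that refer to
arm $B$.

\head{\underline{Proof for the Breslow estimator}}
Let $D_i=1\{E_i+T_i\le t\}$, and let $D_{B,j}$ be the corresponding indicators in
arm $B$. Put
\[
V_n=\sqrt n\big(\mathbb K_n(t)-K_n(t)\big)
=\frac{n}{n+m}\,\frac1{\sqrt n}\sum_i(D_i-p_A)
+\frac{\sqrt{nm}}{n+m}\,\frac1{\sqrt m}\sum_{j=1}^m(D_{B,j}-p_B).
\]

\step{Joint limit of the two sums}
The central limit theorem, applied in each of the two independent arms, gives
$(W_n,V_n)\leadsto(W,V)$. The limit is a centred normal vector with
\[
\var W=\int_0^u\frac{\rd\Lambda}{y},\qquad
\var V=q_A^2p_A(1-p_A)+q_Aq_Bp_B(1-p_B),
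\]
and $\cov(W,V)=q_A\E[U_1D_1]$. If $D_1=0$, then $T_1$ exceeds every $s$ with
$\phi_1(s)\ne0$, so that $U_1=-\int_0^u1\{E_1+s\le t\}\,y(s)^{-1}\rd\Lambda(s)$.
Because $\E U_1=0$,
\[
\E[U_1D_1]=-\E[U_1(1-D_1)]
=\int_0^u\frac{\rP(E+s\le t<E+T)}{y(s)}\,\rd\Lambda(s)=\gamma_A .
\]

\step{The date of the interim analysis}
Fix $x$ and let $c=t+x/\sqrt n$. The variable
$\sqrt n(\mathbb K_n(c)-K_n(c))-V_n$ is a centred and scaled count of the events
between $t$ and $c$. Its variance is at most $|K_n(c)-K_n(t)|$, which tends to
zero. By (C1) and (C3), $\sqrt n(K_n(c)-p)\to hx$. Hence
\begin{equation}\label{count}
\sqrt n\big(\mathbb K_n(c)-p\big)=V_n+hx+o_P(1).
\end{equation}
Now $\tau\le c$ holds if and only if $\mathbb K_n(c)\ge p$. By Slutsky's lemma,
\[
\rP\big(W_n\le w,\ \sqrt n(\tau-t)\le x\big)\to\rP(W\le w,\ -V/h\le x)
\]
at every continuity point $(w,x)$ of the right side. That is,
$(W_n,\sqrt n(\tau-t))\leadsto(W,-V/h)$.

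\step{Conclusion}
In particular $\sqrt n(\tau-t)=O_P(1)$, so the lemma applies. Since $\Lambda$ is
differentiable at $u$,
\[
\sqrt n\big(\hat\Lambda^\tau-\Lambda(u)\big)
=W_n+\lambda(u)\sqrt n(\tau-t)+o_P(1)\;\leadsto\;W-\lambda(u)V/h .
\]
The Breslow estimate is $\exp(-\hat\Lambda^\tau)$. A first-order expansion of the
exponential gives
\[
\sqrt n\big(\hat S_{A,n}(\tau-\delta)-S(u)\big)\leadsto-S(u)W+r_AV .
\]
This limit is centred normal, and its variance is (\ref{var}).

\head{\underline{Proof for the Kaplan-Meier estimator}}
At $s=\tau-\delta$ the two products in (\ref{est}) have at most $n$ factors, all in
$[0,1]$. On $\Omega_n\cap\{\tau-\delta\le v\}$, whose probability tends to one,
(\ref{risk}) gives $z_i\le1/(n\varepsilon)$. On that event
\[
\big|\hat S_{A,n}(\tau-\delta)-\tilde S_{A,n}(\tau-\delta)\big|
\le\sum|e^{-z_i}-1+z_i|\le\frac12\sum z_i^2\le\frac1{2n\varepsilon^2},
\]
where the sums run over the factors. The two estimators therefore have the same
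limit. \QED

\head{Remark 1: other allocations}
Condition (C3) was used only in (\ref{count}). If instead
$\sqrt n(K_n(t)-p)\to\beta$, then $V$ is replaced by $V+\beta$ from that point on,
and the limit is $\mathcal N(r_A\beta,\sigma^2_{A,\delta})$. For instance,
$m=n+\lfloor\sqrt n\rfloor$ gives $\beta=(p_B-p_A)/4$. So $n/(n+m)\to q_A$ alone
does not ensure a centred limit.

No rate is needed if one centres at $S_A(t_n-\delta)$, where $t_n$ is the $p$th
quantile of $K_n$, provided $K_A$ and $K_B$ are continuously differentiable near
$t$. Indeed $t_n\to t$ and $K_n(t_n)=p$. Keep $W_n$ and $V_n$ as they are, and
measure $\tau$ and the dates $a,b,c,c_j$ from $t_n$ instead of $t$. The
first-order expansions of $K_A$, $K_n$ and $\Lambda$ remain valid by the mean
value theorem. All other estimates use only that these dates tend to $t$. The
limit is again $\mathcal N(0,\sigma^2_{A,\delta})$.

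\head{Remark 2: the definition of the risk set}
We have used the customary risk sets. The formulas in JT count only the patients
with $T_i>s$ and $E_i+s<\tau$, which leads to the same limit. To see this, note
that $\tau$ is the calendar event time of one patient. For any other patient $k$,
almost surely no $i$ satisfies $E_i+T_k=\tau$. So, with at most one exception, the
denominators in (\ref{est}) decrease by exactly one. On
$\Omega_n\cap\{\tau-\delta\le v\}$ they all remain at least $n\varepsilon$. Each
estimate then changes by at most $1/(n\varepsilon^2)+1/(n\varepsilon)$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aalen, O.O. (1978). Nonparametric inference for a family of counting
processes. \emph{Annals of Statistics} 6, 701--726.
\item Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993).
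\emph{Statistical Models Based on Counting Processes}. Springer, New York.
\item Anscombe, F.J. (1952). Large-sample theory of sequential estimation.
\emph{Proceedings of the Cambridge Philosophical Society} 48, 600--607.
\item Bilias, Y., Gu, M. and Ying, Z. (1997). Towards a general asymptotic theory
for Cox model with staggered entry. \emph{Annals of Statistics} 25, 662--682.
\item Breslow, N. and Crowley, J. (1974). A large sample study of the life table
and product limit estimates under random censorship. \emph{Annals of Statistics}
2, 437--453.
\item Fleming, T.R. and Harrington, D.P. (1991). \emph{Counting Processes and
Survival Analysis}. Wiley, New York.
\item Ghosh, J.K. (1971). A new proof of the Bahadur representation of quantiles
and an application. \emph{Annals of Mathematical Statistics} 42, 1957--1961.
\item Gu, M.G. and Lai, T.L. (1991). Weak convergence of time-sequential censored
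rank statistics with applications to sequential testing in clinical trials.
\emph{Annals of Statistics} 19, 1403--1433.
\item Jonker, M.A. and Teerenstra, S. (2023). How mature are survival data at the
time of an interim analysis in a clinical trial with a survival outcome?
arXiv:2305.04103.
\item Jure\v{c}kov\'a, J. (1969). Asymptotic linearity of a rank statistic in
regression parameter. \emph{Annals of Mathematical Statistics} 40, 1889--1900.
\item R\"uhl, J., Beyersmann, J. and Friedrich, S. (2023). General independent
censoring in event-driven trials with staggered entry. \emph{Biometrics} 79,
1737--1748.
\item Sellke, T. and Siegmund, D. (1983). Sequential analysis of the proportional
hazards model. \emph{Biometrika} 70, 315--326.
\item Slud, E.V. (1984). Sequential linear rank tests for two-sample censored
survival data. \emph{Annals of Statistics} 12, 551--571.
\end{list}

\end{document}
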